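# Sharp Regularity and Second-Order Sensitivity of Policy Gradients for Distributionally Robust Markov Decision Processes under Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite-horizon Markov decision processes whose transition laws are chosen by an adversary from $q$-Wasserstein balls. Hafsi, Mekkaoui, Pham and Yan computed one-sided derivatives of the robust value in the policy parameter, and obtained a gradient under stability and uniqueness hypotheses. We determine how smooth the value is when the nominal kernels have densities and the transport budget binds. For $C^2$ data, $q\ge2$ and horizon $T$, the policy gradient exists and is locally Hölder continuous with exponent
$$\frac1{2(q/2)^{T-1}-1}.$$
This exponent is optimal for every $q$ and $T$. For $q=2$ the gradient is Lipschitz, and we derive an exact backward recursion for the second-order directional derivative. We assume neither convexity of the rewards nor uniqueness or stability of the optimizers.

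## 1. Introduction

A policy-gradient method needs a formula for the gradient and a bound on how fast the gradient changes. The bound governs step sizes and convergence rates. In a classical Markov decision process (MDP), both follow from smoothness of the policy. In a robust MDP the adversary reacts to the policy. Under Wasserstein ambiguity it solves a nonconvex transport problem at every stage, and the solution can jump.

Hafsi et al. (2026) address the formula. Their Theorem 3.15 and Proposition 3.17 give one-sided derivatives of the robust Bellman recursion under stability conditions on difference quotients. With unique dual and transport optimizers, these derivatives form a gradient. We find the optimal Hölder exponent of this gradient and, for $q=2$, the next term of the expansion.

**Related work.** Policy gradients for finite robust MDPs are studied by Li et al. (2022), Wang et al. (2023) and Kumar et al. (2023), who work with a nonsmooth objective. Li et al. (2026) and Huang et al. (2026) give learning guarantees on continuous spaces. Wang and Blanchet (2026) study Lipschitz regularity of robust value functions, and Sauldubois (2026) gives higher-order expansions in the radius.

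For one-step problems, Sinha et al. (2018) prove smoothness when a fixed transport penalty dominates the curvature of the loss. Blanchet et al. (2022) obtain second derivatives for convex losses, affine rules and small radii. For $q=2$ and a fixed multiplier, the stability of nonconvex minimizers used below is a form of the perturbed-leader estimate of Agarwal et al. (2019) and Suggala and Netrapalli (2020).

Second variations in optimal transport are known for discrete targets (Kitagawa et al., 2019) and under regularity assumptions (Delalande and Mérigot, 2023; Caja-Lopez et al., 2026; Peyré et al., 2026). For the non-robust policy Hessian, see Furmston et al. (2016).

| Work | Setting | Regularity in the parameter | Main condition |
|---|---|---|---|
| Wang et al. (2023) | finite MDP | weak concavity | compact ambiguity set |
| Sinha et al. (2018) | one step | Lipschitz gradient | large fixed penalty |
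| Blanchet et al. (2022) | one step | second derivatives | convexity, small radius |
| Hafsi et al. (2026) | finite horizon | first derivatives | stability, or finite spaces |
| **This paper** | finite horizon | sharp exponent, second order | densities, binding budget |

**Our main contributions.**

1. **Regularity of the gradient.** We prove the Hölder estimate stated in the abstract (Theorem 3.4). The gradient is Lipschitz at every horizon when $q=2$.
2. **Optimality.** For $q>2$ the exponent decays geometrically with the horizon, and an explicit model shows that this loss occurs (Theorem 4.1).
3. **Second-order recursion.** For $q=2$, the second derivative is the classical policy Hessian under the frozen worst-case kernels, minus an explicit nonnegative term for the adversary's response (Theorem 3.6).

These results concern continuous state spaces and do not contain the finite-state theorems of Hafsi et al. (2026). Differentiability itself can fail for $q=1$, for atomic kernels, and for a slack budget.

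**Outline of the paper.** Section 2 sets up the model. Section 3 proves the regularity and second-order results, and Section 4 gives the examples. The appendices contain the cited facts and one technical proof.

## 2. Problem formulation

### 2.1. Notations

- $|\cdot|$ is the Euclidean norm and $c(z,y)=|y-z|^q$.
- $\mathrm{Lip}(h)$ is the Lipschitz constant of $h$, and $\mathcal H^{d-1}$ is Hausdorff measure.
- $C$ is a constant that may change from line to line. A bar denotes a midpoint.
- A continuous function $\varphi$ on a convex set is *semiconcave* if $\varphi(\bar\xi)\ge\frac12(\varphi(\xi_0)+\varphi(\xi_1))-C|\xi_1-\xi_0|^2$ for all $\xi_0,\xi_1$.

### 2.2. Robust MDP setting

At time $t<T$ and state $x\in\mathcal X$, the agent draws $a\in A$ from $\pi_t^\theta(x,a)\nu(da)$. The adversary then chooses the law of the next state $y$ within $q$-Wasserstein distance $\varepsilon>0$ of the nominal law $\rho_t(x,a,z)\,dz$. The running reward is $f_t(x,a,y)$, the terminal reward is $g$, and the initial law is $\mu_0$.

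**Assumption 2.1.** The following conditions hold throughout, unless stated otherwise.

1. $q\ge2$ is real, and $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. If $q>2$, its boundary is $C^2$ (intervals are allowed).
2. $A$ is compact, $\nu$ is finite, and $\Theta\subset\mathbb R^{d_\theta}$ is open.
3. $\pi_t^\theta>0$, and $\rho_t(x,a,\cdot)>0$ on $\operatorname{int}\mathcal X$.
4. $f_t,g,\rho_t,\pi_t^\theta$ are twice differentiable in $(x,y,\theta)$. These functions and derivatives are jointly continuous in all variables.

### 2.3. Dynamic programming principle and duality

A *pair* $(H,\rho)$ consists of $H\in C(\mathcal X)$ and a continuous probability density $\rho$ on $\mathcal X$ that is positive in the interior. Pairs carry the supremum norm. Define
$$\mathcal G(H,\rho)=\min_{W_q(P,\rho)\le\varepsilon}\int H\,dP,\qquad u_{H,\lambda}(z)=\min_{y\in\mathcal X}\{H(y)+\lambda c(z,y)\}.$$
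By Theorem 1 of Blanchet and Murthy (2019),
$$\mathcal G(H,\rho)=\max_{\lambda\ge0}F(H,\rho,\lambda),\qquad F(H,\rho,\lambda)=\int u_{H,\lambda}\,\rho\,dz-\lambda\varepsilon^q.$$
The robust values satisfy $V_T^\theta=g$ and
$$H_t^\theta(x,a,\cdot)=f_t(x,a,\cdot)+V_{t+1}^\theta,\qquad G_t^\theta(x,a)=\mathcal G\big(H_t^\theta(x,a,\cdot),\rho_t(x,a,\cdot)\big),$$
$$V_t^\theta(x)=\int_AG_t^\theta(x,a)\pi_t^\theta(x,a)\,\nu(da).$$
See Neufeld et al. (2023) and Theorem 2.7 of Hafsi et al. (2026). The objective is $J(\theta)=\int V_0^\theta\,d\mu_0$.

Since $\min H\le u_{H,\lambda}\le H$ on $\mathcal X$, dual maximizers are at most $2\|H\|_\infty/\varepsilon^q$, and
$$|\mathcal G(H,\rho)-\mathcal G(H',\rho')|\le\|H-H'\|_\infty+\|H\|_\infty\|\rho-\rho'\|_{L^1}.$$
By induction, $G_t$ and $V_t$ are jointly continuous and locally Lipschitz in $(x,\theta)$, uniformly in $a$.

**Definition 2.2.** A pair is *binding* if $\mathcal G(H,\rho)>\min H$. We denote by $\Theta_b$ the set of $\theta$ for which all pairs $(H_t^\theta(x,a,\cdot),\rho_t(x,a,\cdot))$ are binding. By compactness, $\Theta_b$ is open.

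**Remark 2.3.** A pair is binding exactly when the adversary cannot move all the mass to the worst states:
$$\int\operatorname{dist}(z,\operatorname{argmin}H)^q\rho(z)\,dz>\varepsilon^q.$$
For instance, if $\varepsilon^q<\min_y\int|z-y|^q\rho\,dz$, every $H$ with a single global minimizer is binding, whatever its curvature.

## 3. Robust policy gradient representation

### 3.1. Stability of selectors

The uniqueness argument in the first lemma is classical (Gangbo and McCann, 1996). For the estimates we use entropic smoothing, a familiar device in transport stability (Delalande, 2022).

**Lemma 3.1.** *Let $H\in C(\mathcal X)$ and $\lambda>0$. The minimizer $y_{H,\lambda}(z)$ defining $u_{H,\lambda}(z)$ is unique for a.e. $z$, and $(H,\lambda)\mapsto y_{H,\lambda}\in L^1(\mathcal X)$ is continuous. With $C$ depending only on $q$ and $\mathcal X$,*
$$\|y_{H+h,\lambda}-y_{H,\lambda}\|_{L^1}\le C\Big(\frac{\mathrm{Lip}(h)}\lambda\Big)^{\frac1{q-1}},\qquad \|y_{H,\lambda'}-y_{H,\lambda}\|_{L^1}\le C\Big|\log\frac{\lambda'}\lambda\Big|.\tag{3.1}$$
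*Consequently, with $C$ also depending on upper bounds for $1/\lambda$ and $\rho$,*
$$F(H+h,\rho,\lambda)\ge F(H,\rho,\lambda)+\int h(y_{H,\lambda})\rho\,dz-C\,\mathrm{Lip}(h)^{\frac q{q-1}}.\tag{3.2}$$

*Proof.* Put $p(v)=q|v|^{q-2}v$. The function $u_{H,\lambda}$ is locally Lipschitz. Wherever it is differentiable, each minimizer satisfies $\nabla u_{H,\lambda}(z)=-\lambda p(y-z)$. As $p$ is injective, the minimizer is a.e. unique. Limits of minimizers are minimizers, which gives continuity.

For $\tau>0$, let $Y,Y'$ be independent with density proportional to $e^{-(H(y)+\lambda c(z,y))/\tau}$ on $\mathcal X$. For a.e. $z$, their law concentrates at $y_{H,\lambda}(z)$ as $\tau\to0$. Set $v=Y-z$, $v'=Y'-z$ and $Q=(v-v')\cdot(p(v)-p(v'))$. Since $q\ge2$ and $v,v'$ are bounded, the standard inequalities for $p$ give
$$(|v|+|v'|)^{q-2}|v-v'|^2+|p(v)-p(v')|^2+\big||v|^q-|v'|^q\big|\,|v-v'|\le CQ.\tag{3.3}$$
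Differentiating the density gives $\operatorname{div}_z\mathbb E[Y]=\lambda\mathbb E[Q]/(2\tau)$. By convexity, $\mathbb E[Y]-z$ has nonpositive outward component on $\partial\mathcal X$. The divergence theorem therefore yields
$$\int_{\mathcal X}\frac{\mathbb E[Q]}\tau\,dz\le\frac{2d\operatorname{vol}(\mathcal X)}\lambda.\tag{3.4}$$

Replace $H$ by $H+sh$ and write $L=\mathrm{Lip}(h)$. The map $S_\eta(v)=(1-\eta/|v|)_+v$ is 1-Lipschitz, vanishes for $|v|\le\eta$, and differs from $v$ by at most $\eta$. By (3.3),
$$|\partial_s\mathbb E[S_\eta(v)]|=\frac1{2\tau}\big|\mathbb E[(S_\eta(v)-S_\eta(v'))(h(Y)-h(Y'))]\big|\le CL\eta^{2-q}\frac{\mathbb E[Q]}\tau.$$
Integrate in $s$ and $z$, use (3.4), and let $\tau\to0$. The first norm in (3.1) is at most $C\eta+CL\eta^{2-q}/\lambda$, and we take $\eta=(L/\lambda)^{1/(q-1)}$.

The second bound follows in the same way from $|\partial_\lambda\mathbb E[Y]|=|\operatorname{Cov}(Y,|v|^q)|/\tau\le C\mathbb E[Q]/\tau$. Finally, $u_{H+h,\lambda}\ge u_{H,\lambda}+h(y_{H+h,\lambda})$ gives (3.2). ∎

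The next lemma shows that a binding budget forces curvature in the multiplier.

**Lemma 3.2.** *A binding pair $(H,\rho)$ has a unique dual maximizer $\lambda$, which is positive, and a unique worst-case law $P_{H,\rho}=(y_{H,\lambda})_\#\rho$. Both depend continuously on the pair, the law in the weak topology. There are $\kappa,C>0$ such that, for all $(H_i,\rho',\lambda_i)$, $i=0,1$, near $(H,\rho,\lambda)$,*
$$F(\bar H,\rho',\bar\lambda)\ge\frac12\sum_{i=0}^1F(H_i,\rho',\lambda_i)+\kappa|\lambda_1-\lambda_0|^2-C\|H_1-H_0\|_\infty^2.\tag{3.5}$$

*Proof.* Since $F(H,\rho,0)=\min H$, any maximizer $\lambda$ is positive. Let $\omega$ be an optimal coupling of $\rho$ with a worst-case law. Then
$$\mathcal G(H,\rho)\ge\int(H(y)+\lambda c(z,y))\,d\omega-\lambda\varepsilon^q\ge F(H,\rho,\lambda).$$
Equality holds throughout, so $\omega$ is carried by the graph of $y_{H,\lambda}$.

Thus $H\circ y_{H,\lambda}$ has $\rho$-mean $\mathcal G(H,\rho)>\min H$. It is also at most $H$, so it lies below its mean near a minimizer of $H$. Hence it is not a.e. constant on the connected set $\operatorname{int}\mathcal X$. Choose $\Phi\in C_c^1(\operatorname{int}\mathcal X;\mathbb R^d)$ with
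$$\int H(y_{H,\lambda})\operatorname{div}\Phi\,dz=2.$$
On a small convex neighborhood of $(H,\rho,\lambda)$, this integral stays above $1$ and the densities stay bounded below on $\operatorname{supp}\Phi$.

Let $(H_s,\lambda_s)$ be the segment from $(H_0,\lambda_0)$ to $(H_1,\lambda_1)$, with increments $\Delta H,\Delta\lambda$. Define $Y$ as in the previous proof for $(H_s,\lambda_s)$, and put
$$u_\tau=-\tau\log\int_{\mathcal X}e^{-(H_s+\lambda_sc)/\tau}dy,\qquad W=\Delta H(Y)+\Delta\lambda\,c(z,Y),\qquad w_\tau=\mathbb E[W]-\frac{\Delta\lambda}{\lambda_s}u_\tau.$$
Direct differentiation gives
$$\partial_s^2u_\tau=-\frac{\operatorname{Var}(W)}\tau,\qquad\nabla_zw_\tau=\frac{\lambda_s}\tau\operatorname{Cov}(W,p(v)).$$
Integration by parts, Cauchy–Schwarz, (3.3) and (3.4) now give
$$\Big(\int w_\tau\operatorname{div}\Phi\Big)^2\le C\int_{\operatorname{supp}\Phi}\frac{\operatorname{Var}(W)}\tau\int_{\mathcal X}\frac{\mathbb E[Q]}\tau\le-C\,\partial_s^2\int u_\tau\rho'.$$
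As $\tau\to0$, $w_\tau$ tends boundedly a.e. to $(\Delta H-\frac{\Delta\lambda}{\lambda_s}H_s)\circ y_{H_s,\lambda_s}$. The limit of the left side is therefore at least $|\Delta\lambda|^2/(2\lambda_s^2)-C\|\Delta H\|_\infty^2$. Integrating against $\frac12\min(s,1-s)\,ds$ and letting $\tau\to0$ proves (3.5).

Taking $H_0=H_1$ shows that the concave function $F(H,\rho,\cdot)$ has only one maximizer. Continuity follows from uniqueness, boundedness of the maximizers, and Lemma 3.1. ∎

We also use the following consequence of the definition of $\mathcal G$:
$$\int(H'-H)\,dP_{H',\rho}\le\mathcal G(H',\rho)-\mathcal G(H,\rho)\le\int(H'-H)\,dP_{H,\rho}.\tag{3.6}$$

### 3.2. Sharp regularity of the policy gradient

Write $P_t^\theta(x,a,\cdot)$ for the worst-case law. Below, $N$ is an arbitrary closed ball in $\Theta_b$. The pairs indexed by $\mathcal X\times A\times N$ form a compact set. Their multipliers are thus bounded away from zero, and the constants and neighborhood sizes in Lemma 3.2 can be chosen uniformly.

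**Proposition 3.3.** *On $\Theta_b$, the gradients $U_t^\theta=\nabla_\theta V_t^\theta$ and $\nabla_\theta G_t^\theta$ exist and are jointly continuous. They satisfy $U_T^\theta=0$ and*
$$\nabla_\theta G_t^\theta(x,a)=\int U_{t+1}^\theta(y)\,P_t^\theta(x,a,dy),\qquad U_t^\theta=\int_A\big(G_t^\theta\nabla_\theta\pi_t^\theta+\pi_t^\theta\nabla_\theta G_t^\theta\big)d\nu.\tag{3.7}$$
*Moreover, $G_t$ and $V_t$ are semiconcave in $(x,\theta)\in\mathcal X\times N$, uniformly in $a$.*

*Proof.* The recursion follows by backward induction from (3.6) and continuity of the worst-case law.

Suppose $V_{t+1}$ is semiconcave. Fix $a$ and take $\xi_i=(x_i,\theta_i)$, $i=0,1$, at distance $\delta$. Since $G_t$ is bounded, it suffices to consider small $\delta$. Let $H_i,\rho_i,\lambda_i,u_i$ be the associated objects, and let $\rho'$ be the nominal density at $\bar\xi$. The function $H$ at $\bar\xi$ is at least $\bar H-C\delta^2$, so (3.5) gives
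$$G_t(\bar\xi)\ge\frac12\sum_iF(H_i,\rho',\lambda_i)+\kappa|\Delta\lambda|^2-C\delta^2.$$
Since $\|u_1-u_0\|_\infty\le C(\delta+|\Delta\lambda|)$,
$$\sum_i\big(F(H_i,\rho',\lambda_i)-G_t(\xi_i)\big)=\int u_0(2\rho'-\rho_0-\rho_1)+\int(u_1-u_0)(\rho'-\rho_1)\ge-C\delta^2-C\delta|\Delta\lambda|.$$
Young's inequality absorbs the last term, so $G_t$ is semiconcave. The product of a Lipschitz semiconcave function and a positive $C^2$ function is semiconcave. Hence $V_t$ is semiconcave too. ∎

Formula (3.7) is the vector recursion of Hafsi et al. (2026). We now state our first main result.

**Theorem 3.4.** *Set $\gamma_t=2(q/2)^{T-1-t}$ and $\alpha_t=1/(\gamma_t-1)$.*

1. *For $t<T$, $x\in\mathcal X$ and $\theta,\theta'\in N$,*
$$|U_t^\theta(x)-U_t^{\theta'}(x)|\le C|\theta-\theta'|^{\alpha_t}.$$
*In particular, $J\in C^{1,\alpha_0}_{\rm loc}(\Theta_b)$.*
2. *If $q=2$, then $V_t$ is $C^{1,1}$ jointly in $(x,\theta)\in\mathcal X\times N$.*
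3. *If $f_t(x,a,y)=f_t^1(x,a)+f_t^2(a,y)$ for all $t$, then $J\in C^{1,1/(q-1)}_{\rm loc}(\Theta_b)$ for every horizon.*

*Proof.* We begin with part 2, which implies part 1 for $q=2$. Assume it at time $t+1$. Let $(H,\rho)$ and $(H',\rho')$ correspond to points $\xi,\xi'$ at distance $\delta$, so that $\mathrm{Lip}(H'-H)\le C\delta$. Using the multiplier $\lambda$ of $\xi$ and (3.2),
$$G_t(\xi')\ge F(H',\rho',\lambda)\ge G_t(\xi)+\int(H'-H)\,dP_{H,\rho}+\int u_{H,\lambda}(\rho'-\rho)-C\delta^2.$$
Both integrals are linear in $\xi'-\xi$ up to $O(\delta^2)$. So $-G_t$ is semiconcave. By Proposition 3.3 and Theorem A.1, $G_t$ and $V_t$ are $C^{1,1}$.

Now let $q>2$. We prove part 1 for all balls $N$ by backward induction. It holds at $t=T-1$, because $G_{T-1}$ does not depend on $\theta$. Assume it at $t+1$ on a slightly larger ball. Write $\gamma=\gamma_{t+1}$, $\alpha=\alpha_{t+1}$ and $\beta=2/\gamma\le1$.

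Fix $(x,a,\theta)$, with density $\rho$ and multiplier $\lambda$, and a unit vector $r$. For small $s$ put
$$H_s=H_t^{\theta+sr}(x,a,\cdot),\qquad h_s=U_{t+1}^{\theta+sr}\cdot r.$$

*Step 1: oscillation of $h_s$ forces concavity of $H_s$.* Apply joint semiconcavity at $(y,\theta+(s+\sigma)r)$ and $(y',\theta+(s-\sigma)r)$, and expand in $\sigma$. This gives
$$H_s(\bar y)-\frac{H_s(y)+H_s(y')}2\ge\frac\sigma2\big(h_s(y)-h_s(y')\big)-C|\sigma|^{1+\alpha}-C|y-y'|^2.$$
Give $\sigma$ the sign of $h_s(y)-h_s(y')$, and take $|\sigma|$ to be a small fixed multiple of $|h_s(y)-h_s(y')|^{1/\alpha}$. This is admissible because $h_s$ is bounded. We obtain
$$C^{-1}|h_s(y)-h_s(y')|^\gamma\le H_s(\bar y)-\frac{H_s(y)+H_s(y')}2+C|y-y'|^2.\tag{3.8}$$

*Step 2: regularity on the states used by the adversary.* Let $Z_s$ be the set of points that minimize $H_s+\lambda c(z,\cdot)$ for some $z\in\mathcal X$. Fix $s>0$ and put $Z=Z_0\cup Z_s$. We claim that
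$$|h_0(y)-h_0(y')|\le C\big(|y-y'|^\beta+s^\alpha\big),\qquad y,y'\in Z.\tag{3.9}$$

After exchanging the points if necessary, either $y$ is interior or both lie on $\partial\mathcal X$. Choose $s'\in\{0,s\}$ and $z$ such that $y$ minimizes $H_{s'}+\lambda c(z,\cdot)$. Let $\Gamma\ge0$ be this function minus its minimum. By Theorem A.1 there is a vector $\zeta$, with $|\zeta|\le C$, such that
$$0\le\Gamma(w)\le\zeta\cdot(w-y)+C|w-y|^2,\qquad w\in\mathcal X.$$
So $-\zeta$ belongs to the normal cone of $\mathcal X$ at $y$. If $y$ is interior, then $\zeta=0$. Otherwise both points are on the $C^2$ boundary, and $\zeta\cdot(y'-y)\le C|y'-y|^2$.

In both cases $\Gamma(\bar y)\le C|y-y'|^2$. Since $\Gamma\ge0$ and $c$ is $C^2$, the right side of (3.8) at $s'$ is at most $C|y-y'|^2$. Together with $\|h_{s'}-h_0\|_\infty\le Cs^\alpha$, this proves (3.9).

*Step 3: expansion of the value.* For $\ell>0$ and $w\ge0$ we have $w^\beta\le\ell^\beta+\ell^{\beta-1}w$. By (3.9), the function
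$$\tilde h(y)=\inf_{y'\in Z}\{h_0(y')+C\ell^{\beta-1}|y-y'|\}$$
is $C\ell^{\beta-1}$-Lipschitz and lies within $C(\ell^\beta+s^\alpha)$ of $h_0$ on $Z$. As $Z$ contains all minimizers for $H_s$,
$$u_{H_s,\lambda}\ge u_{H_0+s\tilde h,\lambda}-Cs(\ell^\beta+s^\alpha).$$
The law $P_{H_0,\rho}$ is also carried by $Z$. Hence (3.2) gives
$$G_t^{\theta+sr}\ge F(H_s,\rho,\lambda)\ge G_t^\theta+s\nabla_\theta G_t^\theta\cdot r-C\Big(s\ell^\beta+s^{1+\alpha}+(s\ell^{\beta-1})^{\frac q{q-1}}\Big).$$
Take $\ell=s^{1/(q-\beta)}$. The error is then $O(s^{1+\alpha_t})$, because
$$\frac\beta{q-\beta}=\frac1{q\gamma/2-1}=\alpha_t\le\alpha.$$
Semiconcavity bounds the Taylor remainder from above by $Cs^2$. Comparing the resulting expansions around $\theta$ and $\theta'$ at the points $\theta'+|\theta'-\theta|e$, $|e|=1$, shows that $\nabla_\theta G_t$ is $\alpha_t$-Hölder. Part 1 follows from (3.7).

For part 3, $H_t^\theta$ depends on $x$ only through an additive constant. The derivative
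$$\partial_\lambda F=\int c(z,y_{H,\lambda}(z))\rho\,dz-\varepsilon^q$$
is therefore Lipschitz in $x$. By the strong concavity in (3.5), so is the multiplier. The second bound in (3.1) and the recursion (3.7) then show inductively that $U_t^\theta$ is Lipschitz in $x$. In Step 3 we may take $\tilde h=h_0$. The error becomes $O(s^{1+\alpha}+s^{q/(q-1)})$, which preserves the exponent $\alpha=1/(q-1)$. ∎

### 3.3. A second-order representation

In this subsection $q=2$. For a differentiable function $\varphi$, write
$$D^2\varphi(\theta)[r]=\lim_{s\downarrow0}\frac2{s^2}\big(\varphi(\theta+sr)-\varphi(\theta)-s\nabla\varphi(\theta)\cdot r\big).$$
Fix a binding pair $(H,\rho)$ with multiplier $\lambda$, and extend $\rho$ by zero. Set
$$\psi(y)=\frac{|y|^2}2+\frac{H(y)}{2\lambda},\qquad\phi(z)=\max_{y\in\mathcal X}\{z\cdot y-\psi(y)\}.$$
The set $\mathcal Y(z)$ of maximizers is the set of transport minimizers, and $\partial\phi(z)=\operatorname{conv}\mathcal Y(z)$. Theorems A.2 and A.3 provide the following objects.

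- The distributional Hessian of $\phi$ is $M\mu$, where $\mu=\Delta\phi$, $M\succeq0$ and $\operatorname{tr}M=1$.
- The switching set $S$ consists of the points where $\mathcal Y(z)$ is not a singleton. At $\mathcal H^{d-1}$-a.e. $z\in S$, $\partial\phi(z)$ is a segment $[y^-,y^+]$. We put $n=(y^+-y^-)/|y^+-y^-|$ and $\rho^\pm(z)=\lim_{s\downarrow0}\rho(z\pm sn)$.
- A Lipschitz function $h$, extended to $\mathbb R^d$, has a gradient $b(z)$ at $\nabla\phi(z)$ along $\operatorname{range}M(z)$, for $\mu$-a.e. $z\notin S$.

Define
$$\mathcal E(h)=\int_{\mathcal X\setminus S}\rho\;b\cdot Mb\,d\mu+2\sum_\pm\int_S\rho^\pm\int_0^\infty\max_{y\in\mathcal Y(z)}\big\{h(y^\pm)-h(y)-\tau|y-y^\pm|\big\}\,d\tau\,d\mathcal H^{d-1}(z).\tag{3.10}$$
The first term measures the continuous motion of transport targets, and the second measures switching between targets. At an interior point with exactly two targets, the second term has density $\rho\,(h(y^+)-h(y^-))^2/|y^+-y^-|$, as in semi-discrete transport.

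**Proposition 3.5.** *For every Lipschitz $h$, as $s\downarrow0$,*
$$F(H+sh,\rho,\lambda)=F(H,\rho,\lambda)+s\int h\,dP_{H,\rho}-\frac{s^2}{4\lambda}\mathcal E(h)+o(s^2).$$

*Proof.* See Appendix B. ∎

**Theorem 3.6.** *Let $q=2$, $\theta\in\Theta_b$ and $r\in\mathbb R^{d_\theta}$. With $H,\lambda,\mathcal E$ associated with $(t,x,a,\theta)$, define*
$$\mathcal C_t(x,a;r)=\frac1{2\lambda}\min_{\beta\in\mathbb R}\mathcal E\big(U_{t+1}^\theta\cdot r-\beta H\big)\ge0.$$
*The second-order directional derivatives exist at every $(t,x,a)$. They satisfy $D^2V_T^\theta[r]=0$ and*
$$D^2G_t^\theta(x,a)[r]=\int D^2V_{t+1}^\theta(y)[r]\,P_t^\theta(x,a,dy)-\mathcal C_t(x,a;r),\tag{3.11}$$
$$D^2V_t^\theta[r]=\int_A\Big(G_t^\theta\,\partial_r^2\pi_t^\theta+2\,\partial_rG_t^\theta\,\partial_r\pi_t^\theta+\pi_t^\theta\,D^2G_t^\theta[r]\Big)d\nu.\tag{3.12}$$
*Let $J^{\rm fr}(\theta')$ be the return of $\pi^{\theta'}$ under the fixed kernels $P_t^\theta$. Then*
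$$D^2J(\theta)[r]=r\cdot\nabla^2J^{\rm fr}(\theta)\,r-\mathbb E^{\pi^\theta,P^\theta}\Big[\sum_{t=0}^{T-1}\mathcal C_t(X_t,a_t;r)\Big].\tag{3.13}$$

*Proof.* We argue by backward induction. Fix $(t,x,a)$, omit $\rho$ from the notation, and put $h=U_{t+1}^\theta\cdot r$. By Theorem 3.4(2), $h$ is Lipschitz and the functions
$$H_s:=H_t^{\theta+sr}(x,a,\cdot)=H+sh+\tfrac12s^2k_s$$
are bounded in $C^{1,1}(\mathcal X)$. The $k_s$ are uniformly bounded. By induction they converge to $k=D^2V_{t+1}^\theta[r]$ pointwise, but the convergence is not known to be uniform. Steps 2 and 3 deal with this.

*Step 1: response of the multiplier.* For $\beta\in\mathbb R$ and small $s$, we have the identity
$$F(H+sh,\lambda(1+s\beta))=(1+s\beta)\,F\Big(H+\frac s{1+s\beta}(h-\beta H),\lambda\Big).$$
Since $F(H,\lambda)=\int H\,dP_H$, Proposition 3.5 gives
$$\frac2{s^2}\Big(F(H+sh,\lambda(1+s\beta))-\mathcal G(H)-s\int h\,dP_H\Big)\longrightarrow-\frac{\mathcal E(h-\beta H)}{2\lambda}.$$
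The left side is concave in $\beta$, and (3.5) shows that the limit is strongly concave. The convergence is therefore locally uniform, and the maximizers and maxima converge. Thus
$$\mathcal G(H+sh)=\mathcal G(H)+s\int h\,dP_H-\tfrac12s^2\mathcal C_t+o(s^2).\tag{3.14}$$

*Step 2: a common dominating measure.* Suppose $\tilde H_s\to H$ uniformly and $(\tilde H_s)$ is bounded in $C^{1,1}$. We claim that
$$\int j_s\,dP_{\tilde H_s}\to\int j\,dP_H\tag{3.15}$$
whenever uniformly bounded Borel functions $j_s$ converge pointwise to $j$.

Let $\lambda_s\to\lambda$ be the multipliers and let $\mathrm{pr}$ be the projection onto $\mathcal X$. If $y$ is a transport minimizer for $z$, its first-order condition reads $y=\mathrm{pr}(w)$ with $w=z-\nabla\tilde H_s(y)/(2\lambda_s)$. Hence
$$z=w+\frac{\nabla\tilde H_s(\mathrm{pr}(w))}{2\lambda_s},$$
which is a normal map in the sense of Robinson (1992). The right side is uniformly Lipschitz in $w$, and $w$ stays in a fixed ball $B$. A Lipschitz map expands volume by a bounded factor, so
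$$P_{\tilde H_s}(E)\le C\,\mathfrak m(E),\qquad\mathfrak m(E):=\operatorname{vol}\big(B\cap\mathrm{pr}^{-1}(E)\big).$$
The same bound holds for $P_H$. Now $j_s\to j$ in $L^1(\mathfrak m)$, continuous functions are dense in $L^1(\mathfrak m)$, and $P_{\tilde H_s}\to P_H$ weakly. This proves (3.15).

*Step 3: passage to $H_s$.* Fix $\eta\in(0,1)$ and set
$$\tilde H_s=H+\frac{H_{\eta s}-H}\eta=H+sh+\tfrac12\eta s^2k_{\eta s}.$$
Step 2 applies to both $H_s$ and $\tilde H_s$. By (3.6) and (3.15),
$$\mathcal G(H_s)-\mathcal G(\tilde H_s)=\tfrac12s^2(1-\eta)\int k\,dP_H+o(s^2).$$
Also $|\mathcal G(\tilde H_s)-\mathcal G(H+sh)|\le C\eta s^2$, with $C$ independent of $\eta$. Combine these with (3.14), and let $s\to0$ and then $\eta\to0$. This proves (3.11).

The product rule and dominated convergence give (3.12). At $\theta$, the frozen MDP has the same values and gradients as the robust one. Its second derivatives obey the same recursion with $\mathcal C_t=0$. Subtracting and iterating gives (3.13). ∎

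**Corollary 3.7.** *Let $q=2$ and $\theta\in\Theta_b$. Then*
$$J(\theta+r)=J(\theta)+\nabla J(\theta)\cdot r+\tfrac12D^2J(\theta)[r]+o(|r|^2).$$
*A stationary point $\theta$ is a local maximizer with quadratic decay if and only if $D^2J(\theta)[r]<0$ for all $r\ne0$. In that case, gradient ascent with a small constant step, started near $\theta$, converges to it linearly.*

*Proof.* As functions of $r$, the quotients defining $D^2J(\theta)[r]$ are bounded in $C^{1,1}$ on balls. By Arzelà–Ascoli they converge in $C^1$, which gives the expansion and the equivalence. Euler's identity for the 2-homogeneous limit gives, at a stationary point,
$$r\cdot\nabla J(\theta+r)=D^2J(\theta)[r]+o(|r|^2).$$
Under the negativity condition, this is at most $-\kappa|r|^2$ for small $r$ and some $\kappa>0$. Hence $|r+\eta\nabla J(\theta+r)|^2\le(1-2\kappa\eta+C\eta^2)|r|^2$. ∎

## 4. Examples

We take $\mathcal X=[0,1]$, $A=\{-1,1\}$ with counting measure, uniform nominal laws, and a small interval $\Theta$ around $0$. The last stage is
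$$g(y)=y,\qquad f_{T-1}=a,\qquad\pi_{T-1}^\theta(x,a)=\tfrac12\big(1+a\chi(x,\theta)\big),$$
where $\chi\in C^2$ and $\chi(\cdot,0)=0$. This stage is binding if $\varepsilon^q<1/(q+1)$, and $V_{T-1}^\theta=\chi(\cdot,\theta)+\text{const}$. At earlier stages the policy is uniform and the rewards ignore the action.

### 4.1. Optimality of the exponent

If $q=2$ or $T=1$, then $\alpha_0=1$. The next theorem covers all other cases.

**Theorem 4.1.** *For every $q>2$ and $T\ge2$, there are a model satisfying Assumption 2.1, with $0\in\Theta_b$, and a sequence $s_k\to0^+$ such that*
$$J(s_k)-J(0)-s_kJ'(0)\le-s_k^{1+\alpha_0+o(1)}.$$
*Thus $J'$ is not Hölder continuous near $0$ with any exponent greater than $\alpha_0$.*

Each stage turns an oscillation of the gradient at scale $\ell$ into one at scale about $\ell^{q/2}$, with almost the same amplitude. The chaining resembles examples for Łojasiewicz exponents (Kollár, 1999).

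*Proof. Step 1: the model.* Fix two smooth functions:

- $\sigma$ is supported in $(-4,4)$, satisfies $|\sigma|\le1$, and equals $w^3/64$ on $[-3,3]$;
- $\omega$ is even, supported in $[-1,1]$, valued in $[-1,0]$, and satisfies $\omega'>0$ on $(0,1)$.

For all large $k$ and $1\le t\le T-1$, choose powers of two $\ell_{k,t}$ with $\ell_{k,T-1}=2^{-k^2}$ and with $\ell_{k,t}$ within a factor two of $2^k\ell_{k,t+1}^{q/2}$. Then $\ell_{k,t}\le\ell_{k,t+1}$ and
$$\ell_{k,t}=2^{-k^2\gamma_t/2+O(k)}.$$
Divide $I_k=[2^{-k},2^{1-k}]$ into *$(k,t)$-cells* of length $8\ell_{k,t}$. On each cell use the coordinate $w=(y-\text{center})/\ell_{k,t}\in[-4,4]$. Let $\sigma_{k,t}$ equal $\sigma(w)$ on these cells and zero elsewhere. Define
$$B_{k,T-1}=2^{-k}\ell_{k,T-1},\qquad h=\sum_kB_{k,T-1}\sigma_{k,T-1},\qquad\chi(x,\theta)=\int_x^{x+\theta}h.$$
Then $h\in C^1$, $\chi\in C^2$ and $U_{T-1}^0=h$.

Let $f_0(x,y)=(y-\frac12)_+^3$. For $1\le t\le T-2$, obtain $f_t$ from $f_0$ by adding, for $y$ in each $(k,t+1)$-cell, the well
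$$\ell_{k,t+1}^q\,\omega\big(w-\sigma_{k,t}(x)\big).$$
The wells with index $k$ together have $C^2$ norm $O(\ell_{k,t+1}^q/\ell_{k,t}^2)=O(4^{-k})$. So $f_t\in C^2$.

*Step 2: the adversary at $\theta=0$.* Consider the transport problem for $f_t(x,\cdot)$, with $t\le T-2$ and $\lambda\ge1$. A point $z>\frac12$ prefers $\frac12$ to any smaller target, so its target depends only on $f_0$.

A point $z\le\frac12$ has $f_t(x,z)\le0$. It either stays put or enters a well of some scale $\ell$, travelling at most $\ell$. So it moves only inside one of the disjoint windows $|w-\sigma_{k,t}(x)|\le2$, on which $|w|\le3$.

In coordinates centered at the well, the map on each window is
$$\eta_\lambda(w)=\operatorname{argmin}_{w'}\{\omega(w')+\lambda|w'-w|^q\}.$$
It is odd a.e. and satisfies $|\eta_\lambda(w)|\le|w|$, strictly for $0<|w|<1$. Therefore
$$m_\lambda=\int_{-2}^2\big(w^2-\eta_\lambda(w)^2\big)dw>0.$$

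Changing $x$ only translates the windows, so $F$ does not depend on $x$ for $\lambda\ge1$. At $\lambda=1$, the points $z>\frac12$ incur a fixed positive transport cost. Choose $\varepsilon^q$ below this cost and below $1/(q+1)$. Then $\partial_\lambda F>0$ at $\lambda=1$. By backward induction, every stage is binding, $V_t^0$ is constant for $t<T$, and for $t\le T-2$ the multiplier $\lambda_t>1$ does not depend on $x$.

*Step 3: propagation of the gradient.* Suppose $U_{t+1}^0=\text{const}+\sum_kB_{k,t+1}\sigma_{k,t+1}$, with $t\ge1$. By oddness, for every real $\varsigma$,
$$\int_{-2}^2\big((\varsigma+\eta_\lambda(w))^3-(\varsigma+w)^3\big)dw=-3m_\lambda\varsigma.$$
Apply (3.7) with $\varsigma=\sigma_{k,t}(x)$ and sum over the $2^{-k}/(8\ell_{k,t+1})$ cells. This gives
$$U_t^0=\text{const}+\sum_kB_{k,t}\sigma_{k,t},\qquad B_{k,t}=-\frac{3m_{\lambda_t}}{512}\,2^{-k}B_{k,t+1}.$$
In particular, $|B_{k,1}|=2^{-k^2+O(k)}$.

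*Step 4: the first stage.* Put $\ell=\ell_{k,1}$, so that $\ell^q=2^{-\gamma_0k^2+O(k)}$. At $t=0$ and $\theta=0$, the worst-case map is the identity on $[0,\frac12]$. Modify it by translating the part $|w|\le1$ of each $(k,1)$-cell by $-\ell\operatorname{sign}B_{k,1}$. This preserves the mean of $f_0$ and lowers the mean of $U_1^0$ by $2^{-k}|B_{k,1}|/128$.

The extra transport cost is at most $\ell^q$. Mixing in the identity coupling with weight $\ell^q/\varepsilon^q$ restores the budget. Semiconcavity gives $V_1^s\le V_1^0+sU_1^0+Cs^2$, so
$$J(s)-J(0)-sJ'(0)\le-\frac{2^{-k}|B_{k,1}|}{128}\,s+C\ell^q+Cs^2.$$
Take $s_k=4^k\ell^q/|B_{k,1}|=2^{-(\gamma_0-1)k^2+O(k)}$. Since $\gamma_0>2$, we have $s_k^2=o(\ell^q)$. For large $k$ the right side is at most $-\ell^q=-s_k^{1+\alpha_0+o(1)}$. ∎

**Remark 4.2.** For $T=2$ the rewards above are separable, so Theorem 3.4(3) is also optimal. The construction uses $C^2$ data. We do not determine whether smoother data give a better exponent when $q>2$ and $T\ge3$.

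### 4.2. Role of the assumptions

Take $T=2$, $f_0=H(y)$ and $\chi=\theta h(x)$, so that $J(\theta)=\mathcal G(H+\theta h)+\text{const}$. If two worst-case laws for $H$ give different means to $h$, this concave function is not differentiable at $0$. For $\varepsilon<\frac12$, that happens in each of the following cases.

- **Order one.** Let $q=1$, $H=y$ and $h=y^2$. Use the laws $\mathrm{Unif}[0,1-2\varepsilon]$ and $2\varepsilon\delta_0+(1-2\varepsilon)\mathrm{Unif}[0,1]$.
- **Slack budget.** Let $H=0$ and $h=y$. Every law in the ball is worst-case.
- **Atomic kernel.** Let $q=2$, replace the first nominal law by $\delta_{1/2}$, and take $H=-(y-\frac12)^2$ and $h=y$. Use the laws $\delta_{1/2\pm\varepsilon}$.

Finally, the directional derivative in Theorem 3.6 cannot be replaced by a Hessian matrix. Take
$$q=2,\qquad\varepsilon^2=\tfrac7{48},\qquad H=\tfrac y4-\tfrac{y^2}2,\qquad h=y(1-y).$$
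At $\lambda=\frac12$ we have $\phi(z)=(z-\frac14)_+$ and transport cost $\frac7{48}$, so this is the multiplier. Here $S=\{\frac14\}$ and $\mathcal Y(\frac14)=[0,1]$.

Formula (3.10) gives $\mathcal E(h)=0$, and $\mathcal E(j)=\int_0^1|j'|^2$ for convex Lipschitz $j$. Thus the convex function $\beta\mapsto\mathcal E(-h-\beta H)$ equals $(2+\beta)^2/12+\beta^2/16$ for $\beta\ge-2$. Its minimum is $\frac17$, at $\beta=-\frac87$. Hence
$$D^2J(0)[1]=0,\qquad D^2J(0)[-1]=-\tfrac17.$$

## A. Some useful results

**Theorem A.1** (Cannarsa and Sinestrari, 2004, Chapters 1–3). *Let $\varphi$ be Lipschitz and semiconcave on a compact convex set with nonempty interior. At each point $y$ there is $\zeta$ with $|\zeta|\le\mathrm{Lip}(\varphi)$ and $\varphi(w)\le\varphi(y)+\zeta\cdot(w-y)+C|w-y|^2$ for all $w$. If $-\varphi$ is also semiconcave, then $\nabla\varphi$ is Lipschitz. The constants depend only on the semiconcavity constants.*

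At boundary points, these statements follow by taking limits from the interior.

**Theorem A.2** (Alberti and Ambrosio, 1999; Ambrosio et al., 2000, Chapter 3). *Let $\phi:\mathbb R^d\to\mathbb R$ be convex. Its Hessian is a positive semidefinite matrix measure $M\mu$, with $\mu=\Delta\phi$. Its nondifferentiability set $S$ is covered by countably many $C^1$ hypersurfaces, up to an $\mathcal H^{d-1}$-null set. At $\mathcal H^{d-1}$-a.e. point of $S$, $\partial\phi$ is a segment $[y^-,y^+]$ normal to $S$. Moreover, $\mu|_S=|y^+-y^-|\,\mathcal H^{d-1}|_S$, and $\mu|_{S^c}$ vanishes on sets of finite $\mathcal H^{d-1}$ measure.*

**Theorem A.3** (Ambrosio and Dal Maso, 1990, applied to $\nabla\phi$). *Let $h:\mathbb R^d\to\mathbb R$ be Lipschitz. For $\mu$-a.e. $z\notin S$, the restriction of $h$ to $\nabla\phi(z)+\operatorname{range}M(z)$ is differentiable at $\nabla\phi(z)$.*

## B. Proofs of additional results

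*Proof of Proposition 3.5.* By homogeneity, assume that $h$ is 1-Lipschitz on $\mathbb R^d$. Fix a Borel selection $y(z)\in\mathcal Y(z)$ and set
$$\Gamma(z,y')=\phi(z)-z\cdot y'+\psi(y')\ge0,\qquad R_s^h(z)=\max_{y'\in\mathcal X}\big\{s(h(y(z))-h(y'))-\Gamma(z,y')\big\}\ge0.$$
We have $u_{H+2\lambda sh,\lambda}=u_{H,\lambda}+2\lambda s\,h\circ y-2\lambda R_s^h$. So it suffices to prove
$$s^{-2}\int R_s^h\rho\,dz\longrightarrow\tfrac12\mathcal E(h).\tag{B.1}$$
Write $E^\ell=E+\{w:|w|\le\ell\}$.

*Step 1: near-maximizers.* The estimates in this step are related to those of Carlier et al. (2024). For an orthogonal projection $\Pi$, put
$$N_\sigma(z)=\{y':\Gamma(z,y')\le\sigma|y'-y(z)|\},\qquad\omega_\sigma^\Pi(z)=\max_{y'\in N_\sigma(z)}|\Pi(y'-y(z))|.$$
The maximum defining $R_s^h$ is attained in $N_s(z)$, so $R_s^h\le s\,\omega_s^I$. For a unit vector $e$ and $\ell>0$, add the inequalities
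$$\phi(z\pm\ell e)\ge\phi(z)\pm\ell e\cdot y'-\Gamma(z,y'),\qquad\phi(z\mp\ell e)\ge\phi(z)\mp\ell e\cdot y(z).$$
For $y'\in N_\sigma(z)$, this gives
$$\ell\,|e\cdot(y'-y(z))|\le\phi(z+\ell e)+\phi(z-\ell e)-2\phi(z)+\sigma|y'-y(z)|.$$
The integral of the second difference over a bounded set $B$ is at most $\ell^2\int_{B^\ell}e\cdot Me\,d\mu$. Summing over an orthonormal basis of the range of $\Pi$ yields
$$\int_B\omega_\sigma^\Pi\le\ell\int_{B^\ell}\operatorname{tr}(\Pi M)\,d\mu+\frac{d\sigma}\ell\int_B\omega_\sigma^I.\tag{B.2}$$
With $\Pi=I$ and $\ell=2d\sigma$, we obtain
$$\int_B\omega_\sigma^I\le4d\sigma\,\mu(B^{2d\sigma}).\tag{B.3}$$

*Step 2: localization.* Fix $\eta\in(0,1)$, and let $\Pi(z)$ be the projection onto $\ker M(z)$. By Theorems A.2 and A.3, Egorov's theorem and inner regularity, there are finitely many disjoint compact sets $E\subset\mathcal X$ covering $\mathcal X$ up to $\mu$-measure $\eta$. Each can be taken of one of two types.

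- **Diffuse type.** $E\subset\operatorname{int}\mathcal X\setminus S$, the functions $b,\Pi,\rho$ oscillate by at most $\eta$ on $E$, and the differentiability in Theorem A.3 is uniform on $E$.
- **Switching type.** $E\subset S$ lies in a $C^1$ graph $\Sigma$ in some unit direction $e$. On $E$, $\partial\phi$ is a segment, $n$ is normal to $\Sigma$, and $n\cdot e\ge\frac12$.

Put $\sigma=2ds$. For small $s$ the sets $E^\sigma$ are disjoint. By (B.3) with parameter $s$, the complement of their union contributes at most $C\eta+o(1)$ to the left side of (B.1). The measure integrated in (3.10) is at most $C\mu$, so the complement of the sets $E$ contributes at most $C\eta$ to the right side. It remains to compare the two sides on each piece.

*Step 3: diffuse pieces.* Let $b_0,\Pi_0$ be the values of $b,\Pi$ at one point of $E$, and put $h_0(y)=b_0\cdot y$. Uniform differentiability and the Lipschitz bound give $\delta>0$ such that
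$$|(h-h_0)(y(\zeta)+v)-(h-h_0)(y(\zeta))|\le3\eta|v|+|\Pi_0v|,\qquad\zeta\in E,\ |v|\le\delta.\tag{B.4}$$
For $z\in E^\sigma$, choose $\zeta\in E$ with $|z-\zeta|\le\sigma$. The identity
$$\Gamma(z,y(\zeta))+\Gamma(\zeta,y(z))=(z-\zeta)\cdot(y(z)-y(\zeta))$$
shows that $y(\zeta)\in N_\sigma(z)$.

Every $y'\in N_\sigma(z)$ has $\Gamma(\zeta,y')=O(s)$, and $\Gamma(\zeta,\cdot)$ vanishes only at $y(\zeta)$. By compactness, $|y'-y(\zeta)|\le\delta$ for small $s$, uniformly in $z$. Since $h_0$ is also 1-Lipschitz, both $R_s^h$ and $R_s^{h_0}$ are attained in $N_\sigma(z)$. Applying (B.4) at $y'$ and at $y(z)$ gives
$$|R_s^h-R_s^{h_0}|\le s\big(9\eta\,\omega_\sigma^I+3\,\omega_\sigma^{\Pi_0}\big)\quad\text{on }E^\sigma.$$
On $E$ we have $\operatorname{tr}(\Pi_0M)=\operatorname{tr}((\Pi_0-\Pi)M(\Pi_0-\Pi))\le\eta^2$. Using (B.3), and (B.2) with $\ell=s/\eta$, we find
$$\limsup_{s\downarrow0}s^{-2}\int_{E^\sigma}|R_s^h-R_s^{h_0}|\le C\eta\,\mu(E).$$

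For the linear function, $R_s^{h_0}(z)=\phi(z-sb_0)-\phi(z)+sb_0\cdot y(z)$. Taylor's formula in distributions gives
$$s^{-2}\int_{E^\sigma}R_s^{h_0}=\int_0^1(1-\tau)\int_{E^\sigma-\tau sb_0}b_0\cdot Mb_0\,d\mu\,d\tau\longrightarrow\frac12\int_Eb_0\cdot Mb_0\,d\mu,$$
because $E\subset E^\sigma-\tau sb_0\subset E^{\sigma+s}$. As $b$ and $\rho$ oscillate by at most $\eta$, the contributions of this piece to the two sides of (B.1) differ by at most $C\eta\,\mu(E)+o(1)$.

*Step 4: switching pieces.* Write $z=\zeta+s\tau e$ with $\zeta\in\Sigma$. On $E^\sigma$ we have $|\tau|\le C$ and $\zeta\in E^{Cs}$. Since $R_s^h\le Cs$ and $\mathcal H^{d-1}((\Sigma\cap E^{Cs})\setminus E)\to0$, only $\zeta\in E$ contributes to the limit. For these points, $dz=s\,(n\cdot e)\,d\tau\,d\mathcal H^{d-1}(\zeta)$.

Fix $\zeta\in E$ and $\tau\ne0$, and let $\pm$ be the sign of $\tau$. Then $y(\zeta+s\tau e)\to y^\pm$. Also $\rho(\zeta+s\tau e)\to\rho^\pm(\zeta)$ for a.e. $\zeta$, because $n$ is normal to $\partial\mathcal X$ at a.e. point of $E\cap\partial\mathcal X$. Danskin's formula for the derivative of a maximum of functions affine in $s$ gives
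$$\frac{R_s^h(\zeta+s\tau e)}s\longrightarrow\max_{y\in\mathcal Y(\zeta)}\big\{h(y^\pm)-h(y)-|\tau|(n\cdot e)|y-y^\pm|\big\}.$$
The limit vanishes for $|\tau|\ge2$, and all points with $|\tau|\le2$ belong to $E^\sigma$. Dominated convergence and the substitution $\tau'=|\tau|\,n\cdot e$ give exactly the contribution of $E$ to $\frac12\mathcal E(h)$.

Summing over the pieces and letting $\eta\to0$ proves (B.1). ∎
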